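\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\dS}{\dim_S}
\newcommand{\dEM}{\dim_{EM}}
\newcommand{\cN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}

\title{Fork and Join Networks of Finite Scaling Dimension:\\ Extended Resolving Sets and a Log-Log Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known criterion for the throughput scalability of fork-and-join queueing networks with heavy-tailed service times locates each node, up to bounded ambiguity, by its distances to a few subsets of nodes. The least number of subsets is the extended metric dimension of Zeng, Tan and Xia, who conjectured that it never exceeds the ceiling of the scaling dimension. We ask how the number of subsets depends on the size $n$ of the network. For sequences of networks with bounded degree and finite scaling dimension $d$, we show that
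\[
(1+o(1))\,\frac{\log\log n}{\log(1+1/d)}
\]
subsets identify every node, and that a fixed number $k$ of subsets reduces the ambiguity to $n^{(d/(d+1))^k+o(1)}$. Both bounds are attained by trees, for every real $d\ge1$. In particular, the extended metric dimension can be infinite at every scaling dimension. This also happens close to the lattice. If each arc of the $d$-dimensional lattice, $d\ge2$, independently receives a relay node with a fixed probability in $(0,1)$, then the extended metric dimension almost surely rises from $d$ to infinity. These trees and lattices are nevertheless throughput scalable under regularly varying service times of index $\alpha>d+1$.
\end{abstract}

\section{Introduction}

Stream processing platforms, multicast overlays and data analytics pipelines split jobs among many servers, merge the results, and keep intermediate work in finite buffers. A standard model for them is the fork-and-join queueing network with blocking (FJQN/B). One slow service in such a network eventually stalls every server. Whether the throughput stays positive as the network grows therefore depends on its geometry.

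Let $\cN=\{N_i\}_{i\ge1}$ be a sequence of FJQN/Bs whose sizes $n_i$ tend to infinity. Write $D_i$ for the maximum degree of $N_i$, $L_i^*$ for its minimum level, and $G_i$ for its undirected graph; Section~\ref{sec:model} gives the definitions. For light-tailed service times, scalability is equivalent to
\begin{equation}\label{eq:cond}
\sup_i D_i<\infty\quad\text{and}\quad \sup_i L_i^*<\infty,
\end{equation}
see \cite{ZCTX}. For regularly varying service times of index $\alpha>1$, Zeng, Tan and Xia \cite{ZTX} introduced two further invariants. The \emph{scaling dimension} $\dS(\cN)$ is an exponent of volume growth. The \emph{extended metric dimension} $\dEM(\cN)$ is the least $k$ such that, in each network, the distances to $k$ suitable subsets determine a node up to boundedly many choices. Under \eqref{eq:cond}, they proved that $\dEM(\cN)<\alpha-1$ is sufficient for scalability and that $\dS(\cN)\le\alpha-1$ is necessary. They also proved $\dS(\cN)\le\dEM(\cN)$ and conjectured
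\begin{equation}\label{eq:conj}
\dEM(\cN)\le\lceil\dS(\cN)\rceil .
\end{equation}

In their examples of finite scaling dimension, a fixed number of sides or faces serves at every size. A general network has no evident faces. How many subsets does it need, as a function of its size? How much ambiguity can each further subset remove?

Let $\kappa_\Lambda(G)$ be the least number of subsets of nodes of $G$ for which no vector of distances is shared by more than $\Lambda$ nodes. Let $\Lambda_k(G)$ be the least $\Lambda$ that can be achieved with at most $k$ subsets. Our main result determines the worst case of both quantities.

\begin{theorem}\label{thm:main}
Let $d\ge1$ be a real number.
\begin{enumerate}
\item[(a)] If $\cN$ has bounded degree and $\dS(\cN)\le d$, then, as $i\to\infty$,
\[
\kappa_1(G_i)\le(1+o(1))\frac{\log\log n_i}{\log(1+1/d)},
\qquad
\Lambda_k(G_i)\le n_i^{(d/(d+1))^k+o(1)}\quad\text{for each fixed }k .
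\]
\item[(b)] There is a sequence of trees with degree at most $3$, minimum level $1$ and $\dS(\cN)=d$ such that, for all fixed $\Lambda\ge1$ and $k\ge1$,
\[
\kappa_\Lambda(G_i)=(1+o(1))\frac{\log\log n_i}{\log(1+1/d)},
\qquad
\Lambda_k(G_i)= n_i^{(d/(d+1))^k+o(1)} .
\]
In particular, this sequence has $\dEM(\cN)=\infty$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:conj} is false, and no finite function of $\dS(\cN)$ can replace its right side. One might attribute this to the cut nodes of a tree. Our second result shows that it also happens in networks whose distances are within a factor of two of those of a lattice. To \emph{insert a relay} in an arc is to replace the arc by a directed path of two arcs.

\begin{theorem}\label{thm:lattice}
Let $d\ge2$ be an integer, and let $N_i$ be the lattice network on $\{1,\dots,i\}^d$ with one relay inserted in some of its arcs. Then \eqref{eq:cond} holds and $\dS(\cN)=d$.
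\begin{enumerate}
\item[(a)] The relays can be placed so that, for each fixed $\Lambda$,
\[
\kappa_\Lambda(G_i)\ge(1-o(1))\frac{\log\log n_i}{\log(4d+3)} .
\]
\item[(b)] If the arcs of each lattice receive relays independently with a fixed probability $p\in(0,1)$, then almost surely, for each fixed $\Lambda$,
\[
\kappa_\Lambda(G_i)\ge(1-o(1))\frac{\log\log\log n_i}{\log(4d+3)} .
\]
\end{enumerate}
Hence $\dEM(\cN)=\infty$ in case (a), and almost surely in case (b).
\end{theorem}

Table~\ref{tab} summarizes the examples. The sufficient condition of \cite{ZTX} applies only to its first row.

\begin{table}[ht]
\centering\small
\caption{Number of subsets needed for bounded ambiguity in a large $n$-node network.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & $\dS$ & $\kappa_\Lambda$ & $\dEM$ & Scalable if\\
\hline
$d$-D lattice & $d$ & $d$ & $d$ & $\alpha>d+1$\\
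Random relays, $d\ge2$ (a.s.) & $d$ & $\Omega(\log\log\log n)$, $O(\log\log n)$ & $\infty$ & $\alpha>d+1$\\
Worst-case relays, $d\ge2$ & $d$ & $\Theta(\log\log n)$ & $\infty$ & $\alpha>d+1$\\
Stretched tree, real $d\ge1$ & $d$ & $\sim\log\log n/\log(1+1/d)$ & $\infty$ & $\alpha>d+1$\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution and Limitation}

\begin{itemize}
\item We isolate a local obstruction to small extended resolving sets, which we call a twin tower. It gives all of our unbounded lower bounds (Theorem~\ref{thm:lower}).

\item We construct extended resolving sets from a volume bound alone (Theorem~\ref{thm:upper}). The main estimate is that the distance from a node to the cell boundaries of a suitable random partition is unlikely to equal any prescribed value. The construction matches the lower bound, including the leading constant.

\item We build twin towers in the lattice by leaving the arcs of a spiral tree free of relays (Lemma~\ref{lem:spiral}). This is a finite pattern, so it also occurs when relays are placed at random.

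\item As a complement, we check that these examples lose nothing in scalability. Under \eqref{eq:cond}, the inequality $\dS(\cN)<\alpha-1$ is already sufficient (Proposition~\ref{prop:thr}).
\end{itemize}

Theorem~\ref{thm:main} describes the worst case. It does not characterize the sequences with finite extended metric dimension. For lattices with relays, we do not determine the leading constant in the worst case or the order of growth in the random case. The throughput at the critical index $\alpha=\dS(\cN)+1$ is not treated.

\subsection{Related Work}

Locating nodes by their distances to single nodes goes back to Slater \cite{Slater} and to Harary and Melter \cite{HM}. The partition dimension of Chartrand, Salehi and Zhang \cite{CSZ} uses distances to the classes of a partition. It is at least $\kappa_1$, so our lower bounds apply to it as well. The version with arbitrary subsets and bounded ambiguity is from \cite{ZTX}, the closest earlier work. Distances to subsets are also the coordinates of Bourgain's embedding \cite{Bourgain}. Bartal, Linial, Mendel and Naor \cite{BLMN} showed that such coordinates have limitations for a different problem, the low-distortion embedding of large subspaces.

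The distance to a subset is a $1$-Lipschitz integer function. If all such functions are allowed as coordinates, then a number of them independent of $n$ identifies the nodes of a graph of polynomial growth. This is a theorem of Krauthgamer and Lee \cite{KL}, strengthened by Bernshteyn and Yu \cite{BY}. Obstructions to such maps, such as those in \cite{KL} and the Heisenberg examples of Illingworth, Norin and Steiner \cite{INS}, also obstruct extended resolving sets. By the theorem just quoted, they can force only boundedly many subsets under a given polynomial growth bound. The divergence found here comes from requiring each coordinate to be a distance.

Several of our tools are borrowed. Nodes with equal balls are called twins in the theory of identifying codes \cite{CHHL}. Subdividing edges by rapidly increasing amounts to slow the growth of a graph appears in \cite{Campbell}. Steering geodesics along fast roads is familiar in first-passage percolation \cite{HaM}. Our random partition is the shifted-distance clustering of Linial and Saks \cite{LS} and of Miller, Peng and Xu \cite{MPX}. Combining local random partitions with the local lemma follows \cite{KL}, and we handle dependent sums by coloring, as in Janson \cite{Janson}. Proposition~\ref{prop:thr} adapts the estimates for greedy animals and paths in \cite{CGGK,Martin,GM}. On the lattice itself, an exact criterion for their linear growth is given by Baslingker, Spivak and Vir\'ag \cite{BSV}.

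\medskip
Section~\ref{sec:model} fixes the definitions, and Section~\ref{sec:prelim} explains informally where the exponent comes from. Section~\ref{sec:tools} introduces the two main tools, and Section~\ref{sec:ex} presents the examples. The theorems are assembled in Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

\subsection{FJQN/B Model}

We use the model of \cite{ZTX}. A network $N=(V,E)$ is a finite connected directed acyclic graph. Each node is a server, and each arc carries an initially empty buffer of size $b\ge1$. The service times $S_{m,v}$, for $m\ge0$ and $v\in V$, are i.i.d.\ with tail $\overline F$. Neither $b$ nor $\overline F$ changes along a sequence.

The \emph{precedence graph} has the nodes $(m,v)$ with $m\ge0$, weighted by $S_{m,v}$. Its arcs are
\begin{equation}\label{eq:arcs}
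(m,v)\to(m,u),\qquad (m,v)\to(m-1,v),\qquad (m,v)\to(m-b,w),
\end{equation}
for $(u,v),(v,w)\in E$, whenever both ends exist. The completion time $T_{m,v}$ is the largest weight of a directed path starting at $(m,v)$. The throughput is $\theta(N)=(\lim_m\EE T_{m,v}/m)^{-1}$, and $\cN$ is \emph{throughput scalable} if $\liminf_i\theta(N_i)>0$.

\subsection{Topological Concepts}

The \emph{minimum level} of $N$ is the least $L$ for which some $l:V\to\ZZ$ satisfies $1\le l(v)-l(u)\le L$ on all arcs $(u,v)$. Distances $\dis$, closed balls $B(v,r)$ and the diameter $\Delta$ refer to the undirected graph $G$. Put $g_G(r)=\max_v|B(v,r)|$. Logarithms are natural unless a base is shown.

\begin{definition}[\cite{ZTX}]
The scaling dimension $\dS(\cN)$ is the supremum of
\[
\limsup_{j\to\infty}\frac{\log|V(H_j)|}{\log\Delta(H_j)}
\]
over all indices $i_1<i_2<\cdots$ and all connected subnetworks $H_j\subseteq N_{i_j}$ with $\Delta(H_j)\to\infty$.
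\end{definition}

\begin{lemma}\label{lem:growth}
If $\cN$ has bounded degree, then $\dS(\cN)$ is the infimum of the numbers $s>0$ for which $\sup_{i}\sup_{r\ge1}g_{G_i}(r)/r^s<\infty$.
\end{lemma}

\begin{proof}
If the supremum is $C<\infty$, then a connected subnetwork of diameter $\Delta\ge1$ has at most $C\Delta^s$ nodes. Hence $\dS(\cN)\le s$.

If it is infinite, choose balls $B_j\subseteq G_{i_j}$ of radii $r_j\ge1$ with $|B_j|/r_j^s\to\infty$. Since $|B_j|\to\infty$, we may assume that the $i_j$ increase strictly. The subnetwork induced by $B_j$ is connected and has diameter at most $2r_j$. This diameter tends to infinity because the degree is bounded. Hence $\dS(\cN)\ge\lim_j s\log r_j/\log(2r_j)=s$.
\end{proof}

\subsection{Extended Resolving Sets}

\begin{definition}[\cite{ZTX}]
A family $W_1,\dots,W_k$ of nonempty subsets of $V$ is a \emph{$\Lambda$-extended resolving set} if every fiber of the map
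\[
v\mapsto\big(\dis(v,W_1),\dots,\dis(v,W_k)\big)
\]
has at most $\Lambda$ nodes.
\end{definition}

Thus $\kappa_\Lambda(G)$ is the least cardinality of such a family, and
\[
\Lambda_k(G)=\min\{\Lambda:\kappa_\Lambda(G)\le k\},\qquad
\dEM(\cN)=\min_{\Lambda\ge1}\,\sup_i\kappa_\Lambda(G_i).
\]
The empty family gives $\Lambda_0(G)=|V|$.

\section{Preliminary Analysis}\label{sec:prelim}

This section is motivation and is not used in the proofs of the theorems.

\medskip\noindent\textbf{Lattice Network}: The nodes are $\{1,\dots,i\}^d$, and the arcs go from $x$ to $x+e_t$. The distances to $d$ faces that meet at a corner recover the $d$ coordinates, so $\kappa_1\le d$. Conversely, $k$ subsets produce at most $(\Delta+1)^k$ distance vectors, so bounded ambiguity requires $k\ge d$. Each face helps to separate nodes at all scales at once.

\medskip\noindent\textbf{Tree Network}: Take a rooted tree whose leaves have equal depth, and consider the subtree below one node. A subset that misses this subtree is equally far from all of its leaves. A subset that meets it is close to all of its leaves, so it takes few values on them. A subset that is useful at scale $R$ therefore supplies only about $R$ values, and is useless on smaller subtrees that it misses.

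Suppose that a subtree of radius $R$ has $R^d$ leaves, and that the subsets work at scales $R_1\le R_2\le\cdots$. The first $t$ subsets must then separate the leaves of a subtree of radius nearly $R_{t+1}$, which requires
\[
R_{t+1}^{\,d}\lesssim R_1R_2\cdots R_t .
\]
So each subset multiplies $\log(R_1\cdots R_t)$ by at most about $1+1/d$, and this quantity has to reach $\log n$.

\medskip
Two difficulties remain. For the lower bound, one subset may work at different scales in different parts of the network. For the upper bound, we need a subset at each scale $R$ whose distance function spreads over nearly $R$ values, in a graph about which only a volume bound is known.

\section{Limits of Resolution}\label{sec:tools}

\subsection{Twin Towers}

Two nodes $x,y$ are \emph{$r$-twins} if $B(x,r)=B(y,r)$.

\begin{lemma}\label{lem:twin}
If $x,y$ are $r$-twins and $W$ is a nonempty set with $\dis(x,W)>r$, then $\dis(y,W)=\dis(x,W)$.
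\end{lemma}

\begin{proof}
The distance between $W$ and $B(x,r)$ is $\max\{\dis(x,W)-\lfloor r\rfloor,0\}$, and likewise for $y$. The two balls are equal, and the value for $x$ is positive.
\end{proof}

\begin{definition}
Let $h\ge1$ be an integer, $\beta>0$ and $A\ge1$. An \emph{$(h,\beta,A)$-tower} in $G$ is a set of $2^h$ distinct nodes, called \emph{terminals}, indexed by the leaves of a complete binary tree of height $h$ and having the following property. Call the $2^j$ terminals below a node of height $j$ a \emph{$j$-block}. Then, for $0\le j\le h$, any two terminals in the same $j$-block are $A2^{\beta j}$-twins.
\end{definition}

The binary tree is only an index set and need not be a subgraph of $G$. Whether given terminals form a tower depends only on the part of $G$ within distance $A2^{\beta h}$ of them.

\subsection{Random Boundaries}

The next lemma supplies a useful subset at a prescribed scale $R$. Under polynomial growth we will take $p$ of order $(\log R)/R$.

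\begin{lemma}\label{lem:boundary}
Let $R\ge1$ be an integer, let $p\in(0,1)$, and let $G$ be a finite connected graph with $\Delta(G)>2R$. There are independent variables $(\xi_z)_{z\in V}$ and a nonempty set $W$ determined by them such that, for every node $v$:
\begin{enumerate}
\item[(i)] $\dis(v,W)\le2R$;
\item[(ii)] $\dis(v,W)$ is determined by the $\xi_z$ with $z\in B(v,4R)$;
\item[(iii)] $\PP[\dis(v,W)=t]\le 2p+g_G(R)(1-p)^R$ for every integer $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_z$ take values in $\{0,\dots,R\}$, with $\PP[\xi_z\ge a]=(1-p)^a$ for $0\le a\le R$. Assign each node $u$ to the $z$ that minimizes $\dis(u,z)-\xi_z$, breaking ties by a fixed order on $V$. Let $C_z$ be the cell of nodes assigned to $z$. The choice $z=u$ gives a nonpositive value, so only nodes of $B(u,R)$ compete for $u$. Thus $C_z\subseteq B(z,R)$, and no cell is all of $V$. Let $W$ be the set of nodes that have a neighbor in another cell.

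If $v\in C_z$, then
\begin{equation}\label{eq:depth}
\dis(v,W)=\dis(v,V\setminus C_z)-1 .
\end{equation}
Indeed, every node of $W$ lies outside $C_z$ or has a neighbor outside $C_z$. Conversely, the penultimate node of a shortest path from $v$ to $V\setminus C_z$ lies in $W\cap C_z$. That node is within $2R$ of $v$, which gives (i). So $\dis(v,W)$ is determined by the assignments in $B(v,2R+1)$, and hence by the variables in $B(v,3R+1)$. This gives (ii).

For (iii), fix $z\in B(v,R)$ and condition on all variables except $\xi_z$. Write $C_z(a)$ for the cell when $\xi_z=a$, and put $f(a)=\dis(v,V\setminus C_z(a))$. Both increase weakly with $a$. Along an edge, each difference $\dis(\cdot,z)-\dis(\cdot,z')$ changes by at most $2$. Hence, if $a+2\le R$, the cell $C_z(a+2)$ contains $C_z(a)$ and all its neighbors. It follows that $f(a+2)\ge f(a)+1$ whenever $f(a)\ge1$. Therefore at most two values of $a$ satisfy $f(a)=t+1$.

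If $a<R$ is such a value, then $\xi_z\ge a$ implies $v\in C_z$, so
\[
\PP[\xi_z=a]=p\,\PP[\xi_z\ge a]\le p\,\PP\big[v\in C_z\mid(\xi_{z'})_{z'\ne z}\big].
\]
The value $a=R$ has probability $(1-p)^R$. Averaging and using \eqref{eq:depth}, we obtain
\[
\PP[v\in C_z,\ \dis(v,W)=t]\le2p\,\PP[v\in C_z]+(1-p)^R .
\]
Summing over $z\in B(v,R)$ proves (iii).
\end{proof}

\section{Examples}\label{sec:ex}

\noindent\textbf{Stretched Tree Network}: Fix a real $d\ge1$. In the complete binary tree of height $h$, replace each edge between heights $j$ and $j-1$ by a path of length $\ell_j=\lceil2^{j/d}\rceil$. Direct all arcs away from the root, and call the result $N_h$. Its degree is at most $3$, and labelling by depth shows that its minimum level is $1$.

\begin{lemma}\label{lem:tree}
This sequence has scaling dimension $d$, and $\log_2n_h=h+O(\log h)$. The leaves of $N_h$ form an $(h,1/d,A)$-tower with $A=4/(1-2^{-1/d})$.
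\end{lemma}

\begin{proof}
Consider the subtree below an original node $o$ of height $j$. Its leaves are at distance $\rho=\ell_1+\dots+\ell_j\le\frac12A2^{j/d}$ from $o$. A node outside the subtree is equally far from all of these leaves, and a node inside is within $2\rho$ of all of them. This proves the tower property.

Since $\ell_t\le2^t$, the number of nodes of the subtree is at least $2^j$ and at most
\[
1+\sum_{t=1}^j2^{j-t+1}\ell_t\le1+j2^{j+1}.
\]
This gives the estimate for $n_h$. The diameter of $N_h$ is at most $A2^{h/d}$, so $\dS(\cN)\ge d$.

Now take a ball of radius $r\ge1$. Call a replacement path long if its length exceeds $2r$, and delete the edges and interior nodes of all long paths. Each remaining piece is a single node or a full subtree of some height $j$ with $2^j\le(2r)^d$. Each piece is incident with at most three long paths. The ball cannot contain both ends of a long path. So it meets at most one piece and at most three long paths, and it has at most $2r+1$ nodes on each of these paths. Its size is therefore $O(r^d\log 2r)$, uniformly in $h$. Lemma~\ref{lem:growth} gives $\dS(\cN)\le d$.
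\end{proof}

\noindent\textbf{Lattice Network with Relays}: Insert relays in any set of arcs of the lattice network on $\{1,\dots,i\}^d$. The degree is at most $2d$. Label a lattice point $x$ by $2(x_1+\dots+x_d)$, and a relay by the odd number between the labels of its neighbors. This shows that the minimum level is at most $2$. Balls of radius $r\ge1$ have $O(r^d)$ nodes, the diameter is $O(i)$, and $i^d\le n_i\le(d+1)i^d$. Hence \eqref{eq:cond} holds and $\dS(\cN)=d$.

The following lemma is proved in Appendix~\ref{app:spiral}.

\begin{lemma}\label{lem:spiral}
Let $d\ge2$ and $h\ge1$ be integers, and put $Q_h=(4d+1)4^{(2d+1)h}$. There is a pattern of relays on the box $[-Q_h,Q_h]^d$ with the following property. Every lattice network with relays that contains a translate of this box, carrying this pattern, contains an $(h,4d+2,4d)$-tower.
\end{lemma}

\noindent\textbf{Throughput of the Examples}: Both families satisfy \eqref{eq:cond} and have scaling dimension $d$. By \cite[Theorem~1]{ZTX} they are not scalable when $1<\alpha<d+1$. They are scalable when $\alpha>d+1$ by the next statement, which is proved in Appendix~\ref{app:thr}.

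\begin{proposition}\label{prop:thr}
Suppose that $\cN$ satisfies \eqref{eq:cond} and that the service times are i.i.d.\ and regularly varying with index $\alpha$. If $\dS(\cN)<\alpha-1$, then $\cN$ is throughput scalable.
\end{proposition}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:lattice}}\label{sec:proof}

Both theorems follow from two statements about a single finite graph. These are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{theorem}\label{thm:lower}
If a finite connected graph contains an $(h,\beta,A)$-tower and has a $\Lambda$-extended resolving set of cardinality at most $k$, then
\[
h+1\le(1+\beta)^k\Big[1+\log_2\Lambda+(k+1)\log_2\big(2A(h+2)\big)\Big].
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $C\ge1$ and $1\le s<s'$, and put $q=s'/(s'+1)$. There is $M_0=M_0(C,s,s')$ with the following property. If $G$ is connected, has $n\ge3$ nodes, and satisfies $g_G(r)\le Cr^s$ for all $r\ge1$, then
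\[
\Lambda_k(G)\le\max\{M_0,\,n^{q^k}\}\ \text{ for all }k\ge0,
\qquad
\kappa_1(G)\le\frac{\log\log n}{\log(1+1/s')}+\log_2M_0+2 .
\]
\end{theorem}

We record two consequences of Theorem~\ref{thm:lower} for graphs containing an $(h,\beta,A)$-tower, with $\beta,A$ fixed and $h\to\infty$:
\begin{align}
\kappa_\Lambda(G)&\ge\frac{\log h-O(\log\log h)}{\log(1+\beta)}&&\text{for fixed }\Lambda,\label{eq:low1}\\
\log_2\Lambda_k(G)&\ge(1+\beta)^{-k}h-O(\log h)&&\text{for fixed }k.\label{eq:low2}
\end{align}
The second is a rearrangement. For the first, we may assume that $k=\kappa_\Lambda(G)$ is at most $\log h/\log(1+\beta)$. The bracket in Theorem~\ref{thm:lower} is then $O(\log^2h)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $s'>d$, choose $s\in(d,s')$. By Lemma~\ref{lem:growth}, Theorem~\ref{thm:upper} applies to all large $G_i$ with the same constant $C$. Letting $i\to\infty$ and then $s'\downarrow d$ proves (a).

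For (b), take the stretched trees. Lemma~\ref{lem:tree}, together with \eqref{eq:low1} and \eqref{eq:low2} for $\beta=1/d$, gives the lower bounds. The upper bounds follow from (a), since $\kappa_\Lambda\le\kappa_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Condition \eqref{eq:cond} and the scaling dimension were checked in Section~\ref{sec:ex}. For (a) and large $i$, use the pattern of Lemma~\ref{lem:spiral} with the largest $h$ such that $2Q_h+1\le i$. Then $h=\Theta(\log n_i)$, and \eqref{eq:low1} applies with $1+\beta=4d+3$.

For (b) and large $i$, take the largest $h$ such that $(2Q_h+1)^d\le\sqrt{\log i}$. Then $h=\Theta(\log\log n_i)$. The lattice contains $i^{d-o(1)}$ disjoint translates of the box. They carry the pattern independently, each with probability at least
\[
\min\{p,1-p\}^{d\sqrt{\log i}}=i^{-o(1)} .
\]
The probability that none does is at most $\exp(-i^{d-o(1)})$, which is summable in $i$. By the Borel--Cantelli lemma, almost surely every sufficiently large $G_i$ contains the tower. Now apply \eqref{eq:low1}. No independence between different values of $i$ is needed.
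\end{proof}

\section{Conclusion}\label{sec:concl}

For networks of bounded degree and finite scaling dimension $d$, each further subset multiplies the exponent of the worst-case ambiguity by exactly $d/(d+1)$. The worst-case number of subsets needed to identify all nodes is asymptotic to $\log\log n/\log(1+1/d)$. The extended metric dimension can therefore be infinite at any scaling dimension. It is also sensitive to changes of arc length by a factor of two, which leave the scaling dimension and the scalability threshold of the lattice unchanged.

Three questions remain. The first is the order of $\kappa_\Lambda$ for the lattice with random relays, which lies between $\log\log\log n$ and $\log\log n$. The second is whether the subsets in Theorem~\ref{thm:main}(a) can be chosen disjoint, which would give the same law for the partition dimension. The third is whether networks of finite scaling dimension can have infinite extended metric dimension for a reason other than nested twins.

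\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The right side of the claimed inequality increases with $k$, so we may assume that the family has exactly $k$ members $W_1,\dots,W_k$. We first find a terminal that has enough subsets near it at every scale. We then follow these scales upward.

\medskip\noindent\emph{Part a: choosing a terminal.}

Put $r_j=A2^{\beta j}$. For a terminal $x$, let $\tau_t(x)$ be the least $j\in\{0,\dots,h\}$ with $\dis(x,W_t)\le r_j$, and let $\tau_t(x)=h+1$ if there is none. The vector $\tau(x)$ has at most $(h+2)^k$ possible values. For such a vector $\tau$, define
\[
\sigma_j(\tau)=\sum_{t:\ \tau_t\le j}\tau_t .
\]

Fix a $j$-block and a vector $\tau$, and consider the terminals $x$ of the block with $\tau(x)=\tau$. If $\tau_t>j$, then $\dis(x,W_t)>r_j$, so by Lemma~\ref{lem:twin} this distance is the same for all of them. If $\tau_t\le j$, it takes at most $r_{\tau_t}+1\le2A2^{\beta\tau_t}$ values. Each distance vector belongs to at most $\Lambda$ nodes. Hence the number of these terminals is at most
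\begin{equation}\label{eq:count}
\Lambda(2A)^k\,2^{\beta\sigma_j(\tau)} .
\end{equation}

Put $H=\log_2\Lambda+(k+1)\log_2(2A(h+2))$, and call $x$ \emph{$j$-poor} if $\beta\sigma_j(\tau(x))<j-H$. Summing \eqref{eq:count} over the relevant vectors $\tau$, we see that the fraction of $j$-poor terminals in each $j$-block is at most
\[
(h+2)^k\Lambda(2A)^k2^{-H}=\frac1{2A(h+2)} .
\]
The $j$-blocks partition the terminals, and there are $h+1$ values of $j$. So some terminal $x$ is not $j$-poor for any $j\in\{0,\dots,h\}$.

\medskip\noindent\emph{Part b: following the scales.}

Reorder the subsets so that the entries of $\tau(x)$ satisfy $\tau_1\le\dots\le\tau_k$, and put $\tau_{k+1}=h+1$. For $0\le t\le k$, let
\[
P_t=H+1+\beta(\tau_1+\dots+\tau_t).
\]
We claim that $\tau_{t+1}\le P_t$. This is clear if $\tau_{t+1}=0$. Otherwise take $j=\tau_{t+1}-1$. Since $x$ is not $j$-poor,
\[
\tau_{t+1}-1-H\le\beta\sigma_j(\tau(x))\le\beta(\tau_1+\dots+\tau_t),
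\]
which is the claim. For $t<k$ it gives $P_{t+1}=P_t+\beta\tau_{t+1}\le(1+\beta)P_t$. Therefore
\[
h+1=\tau_{k+1}\le P_k\le(1+\beta)^k(H+1),
\]
as required. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the Lov\'asz local lemma in the following form \cite{AS}. Consider finitely many events, each determined by some members of a family of independent variables. Suppose that each event has probability at most $\pi$ and shares a variable with at most $\nu$ events, itself included. If $e\pi\nu\le1$, then with positive probability none of the events occurs.

We first show that one subset splits all classes of a given partition at once. We then iterate.

\medskip\noindent\emph{Part a: splitting a partition.}

We claim that the following holds if $M_0\ge3$ is large enough. For every real $M\in[M_0,n]$ and every partition of $V$ into classes of size at most $M$, there is a nonempty set $W$ such that
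\begin{equation}\label{eq:split}
X_{P,t}:=|\{v\in P:\dis(v,W)=t\}|\le M^q\quad\text{for all classes $P$ and all $t$.}
\end{equation}
Throughout, implied constants and the meaning of ``large'' depend only on $C,s,s'$.

Put $q_0=s/(s+1)$, so that $q_0<q$, and let
\[
R=\lceil M^{1/(s+1)}\rceil,\qquad p=\frac{(s+1)\log R}{R},\qquad m=g_G(8R)=O(M^{q_0}).
\]
Since $M\le n\le C\Delta(G)^s$, we have $\Delta(G)>2R$ for large $M$. For large $M$ we also have $0<p<1$ and $g_G(R)(1-p)^R\le C/R\le p$. Take the random set $W$ of Lemma~\ref{lem:boundary}. By (iii), for large $M$,
\[
\EE X_{P,t}\le3pM=O(M^{q_0}\log M),\qquad\text{so}\qquad \EE X_{P,t}\le M^q/4 .
\]

Color $V$ greedily with $m$ colors so that distinct nodes within distance $8R$ have different colors. Write $X_{P,t}=X^{(1)}+\dots+X^{(m)}$ according to color. By (ii), each $X^{(c)}$ is a sum of independent indicators. H\"older's inequality gives
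\[
\EE e^{X_{P,t}/m}\le\prod_{c=1}^m\big(\EE e^{X^{(c)}}\big)^{1/m}
\le\exp\Big(\frac{(e-1)\EE X_{P,t}}m\Big)\le\exp\Big(\frac{M^q}{2m}\Big).
\]
By Markov's inequality,
\[
\PP[X_{P,t}>M^q]\le\exp\Big(-\frac{M^q}{2m}\Big)\le\exp(-c_0M^{q-q_0})
\]
for a constant $c_0>0$.

By (i), only the values $0\le t\le2R$ matter. The events for $(P,t)$ and $(P',t')$ share a variable only if $P'$ has a node within distance $8R$ of $P$. There are at most $Mm$ such classes $P'$. So we may take $\nu=Mm(2R+1)=O(M^2)$. For large $M$ the local lemma applies, and it yields \eqref{eq:split}.

\medskip\noindent\emph{Part b: iterating.}

We prove the bound on $\Lambda_k(G)$ by induction, starting from $\Lambda_0(G)=n$. Let $M=n^{q^k}$. If $M<M_0$, then $\Lambda_{k+1}(G)\le\Lambda_k(G)\le M_0$. Otherwise, apply Part a to the fibers of a family that attains $\Lambda_k(G)$. Adding the resulting set $W$ gives $\Lambda_{k+1}(G)\le M^q=n^{q^{k+1}}$.

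For $k=\lceil\log\log n/\log(1/q)\rceil$ we have $n^{q^k}\le e\le M_0$. So at most $k$ subsets leave fibers of size at most $M_0$. Number the nodes of each fiber with distinct binary strings of length $\lceil\log_2M_0\rceil$. For each digit position, add the set of all nodes whose digit is $1$, unless that set is empty. A node is at distance zero from this set exactly when its digit is $1$. The enlarged family therefore separates all nodes. It has at most $k+\lceil\log_2M_0\rceil$ members, and $1/q=1+1/s'$. \qed

\section{Proof of Lemma \ref{lem:spiral}}\label{app:spiral}

We construct a tree $F$ in $\ZZ^d$ and put a relay on every lattice edge that is not an edge of $F$. We then compute distances from the terminals of $F$ and verify the tower property.

\medskip\noindent\emph{Part a: the spiral tree.}

Let $u_0,u_1,\dots$ run periodically through $e_1,\dots,e_d,-e_1,\dots,-e_d$. Since $d\ge2$, consecutive vectors are orthogonal. Put $c=2d+1$.

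Define trees $F_j$ rooted at the origin as follows. The tree $F_0$ is a single node. To obtain $F_{j+1}$, translate $F_j$ by $-4^ju_j$ and join its root to the origin by a straight lattice path. If $c$ divides $j$, also take a second copy of $F_j$, translated by $+4^ju_j$, and join it to the origin in the same way. The joining paths are the \emph{legs of level $j$}, and the copies of $F_0$ are the \emph{terminals}. Every terminal of $F_j$ is at tree distance
\[
\rho_j=(4^j-1)/3
\]
from the root, and no node is farther. Let $F=F_{ch}$, which has $2^h$ terminals.

For the moment, regard $F$ as an abstract tree mapped into $\ZZ^d$, and let $\delta$ be its tree distance. We claim that
\begin{equation}\label{eq:qc}
\delta(x,y)\le2\|x-y\|_1\qquad\text{for all }x,y\in F .
\end{equation}
Let $x\ne y$, and let $j$ be the highest level of an edge on the tree path between them. The edges of level $j$ on this path form a straight segment $I$. The rest of the path consists of at most two tails, each descending from the root of a copy of $F_j$.
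\begin{itemize}
\item With no tail, the path is straight.
\item With two tails, $I$ has length $2\cdot4^j$, and the tails have total length at most $2\rho_j$.
\item With one tail, that tail starts along a leg of level $j-1$, which is orthogonal to $I$. If it ends on this leg, the whole path is an $\ell_1$-geodesic. Otherwise $I$ and this leg form an $\ell_1$-geodesic of length at least $4^{j-1}$, and the remainder has length at most $\rho_{j-1}$.
\end{itemize}
In each case the path contains an $\ell_1$-geodesic of some length $a$, and the remainder has length at most $a/3$. Hence $\delta(x,y)\le4a/3$ and $\|x-y\|_1\ge2a/3$. This proves \eqref{eq:qc}. In particular the map is injective, so $F$ is a subtree of the lattice.

\medskip\noindent\emph{Part b: distances.}

Put a relay on every edge of $\ZZ^d$ outside $F$. In effect, the edges of $F$ have length $1$ and all other edges have length $2$. For $x\in F$ and $w\in\ZZ^d$,
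\begin{equation}\label{eq:formula}
\dis(w,x)=\min_{y\in F}\big\{2\|w-y\|_1+\delta(y,x)\big\}.
\end{equation}
The inequality $\le$ is clear. For the converse, call the right side $\phi(w)$. It changes by at most $2$ along any lattice edge. By \eqref{eq:qc} it equals $\delta(w,x)$ when $w\in F$. So it vanishes at $x$ and changes by at most $1$ along an edge of $F$. Hence $\phi(w)\le\dis(w,x)$.

\medskip\noindent\emph{Part c: the tower.}

Fix $1\le a\le h$ and put $j=(a-1)c+1$, so that $j+2d=ac$. Each copy $F'$ of $F_j$ in $F$ has $2^a$ terminals, and these sets of terminals are the $a$-blocks. Fix $F'$. For $j\le t\le ac$, let $o_t$ be the root of the copy of $F_t$ that contains $F'$. None of the $2d$ steps $t=j,\dots,ac-1$ is a branching step. Thus $o_{t+1}=o_t+4^tu_t$ for these $t$, and the vectors $u_t$ include all $2d$ directions.

Let $w$ be a lattice point with $\|w-o_j\|_\infty\ge4^{ac}$. For one of these $t$ we have $\langle w-o_j,u_t\rangle\ge4^{ac}$. Since $\|o_{t+1}-o_j\|_1\le\rho_{ac}$, it follows that $\langle w-o_{t+1},u_t\rangle\ge0$. Therefore
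\[
\|w-o_{t+1}\|_1=\|w-o_t\|_1-4^t .
\]
Let $x$ be a terminal of $F'$. In \eqref{eq:formula}, the choice $y=o_{t+1}$ gives the value
\[
2\|w-o_t\|_1-2\cdot4^t+(4^t+\rho_t)=2\|w-o_t\|_1-2\rho_t-1 .
\]
Every $y\in F'$ satisfies $\|y-o_t\|_1\le\rho_t$, and so gives at least $2\|w-o_t\|_1-2\rho_t$. The minimum may therefore be taken over $y\notin F'$. For such $y$ we have $\delta(y,x)=\delta(y,o_j)+\rho_j$, which does not depend on $x$. We conclude that $w$ is equally far from all terminals of $F'$.

Now put $r_a=4d\cdot4^{ac}$. If a lattice point $w$ is at distance at least $r_a$ from some terminal of $F'$, then
\[
r_a\le\rho_j+2d\|w-o_j\|_\infty,
\]
so $\|w-o_j\|_\infty\ge4^{ac}$ and the preceding conclusion applies. If a relay is at distance more than $r_a$ from some terminal of $F'$, then the conclusion applies to both of its neighbors, and hence to the relay. So any node outside the $r_a$-ball of one terminal of $F'$ is outside the $r_a$-balls of all of them. These terminals are therefore $r_a$-twins. Since $r_a=4d\cdot2^{(4d+2)a}$, the terminals of $F$ form an $(h,4d+2,4d)$-tower.

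Finally, $\rho_{ch}+r_h<Q_h$. Thus every walk of length at most $r_h$ from a terminal stays in the interior of $[-Q_h,Q_h]^d$. The balls used above do not depend on the network outside this box. \qed

\section{Proof of Proposition \ref{prop:thr}}\label{app:thr}

Choose $K$ with $\dS(\cN)+1<K<\alpha$. Regular variation gives $\int_0^\infty\overline F(t)^{1/K}dt<\infty$. Let $L=\sup_iL_i^*$, and fix a network $N_i$. The constants $C_1,C_2$ below do not depend on $i$.

\medskip\noindent\emph{Part a: the precedence graph.}

Let $\dis'$ be the undirected distance in the precedence graph. An arc in \eqref{eq:arcs} changes $m$ by at most $b$ and moves $v$ by at most one edge. By Lemma~\ref{lem:growth}, a $\dis'$-ball of radius $r\ge0$ has at most $C_1(r+1)^K$ nodes. Hence, for every node $x$ and every $\lambda\in(0,1]$,
\begin{equation}\label{eq:laplace}
\sum_ye^{-\lambda\dis'(x,y)}\le(1-e^{-\lambda})\sum_{r\ge0}C_1(r+1)^Ke^{-\lambda r}\le C_2\lambda^{-K}.
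\end{equation}

Let $l$ be a labelling that attains the minimum level. As in \cite{ZTX}, a potential bounds the lengths of paths: the quantity $(L+1)m+l(v)$ drops by at least $1$ along each arc in \eqref{eq:arcs}. So a directed path from $x_0=(m,v)$ has distinct nodes and at most $\ell=(L+1)m+\max l-\min l$ arcs.

\medskip\noindent\emph{Part b: counting large service times.}

Let $Z_t$ be the largest number of nodes of weight greater than $t$, other than $x_0$, on a directed path from $x_0$. Then
\[
T_{m,v}\le S_{m,v}+\int_0^\infty Z_t\,dt .
\]
If $Z_t\ge k$, where $1\le k\le\ell$, then there are distinct nodes $x_1,\dots,x_k$ of weight greater than $t$ with $\sum_{j=1}^k\dis'(x_{j-1},x_j)\le\ell$. A union bound and \eqref{eq:laplace} with $\lambda=k/\ell$ give
\[
\PP[Z_t\ge k]\le\overline F(t)^ke^{\lambda\ell}\big(C_2\lambda^{-K}\big)^k=(z/k)^{Kk},
\qquad z=\ell\,\big(eC_2\overline F(t)\big)^{1/K}.
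\]
There are at most $2z$ positive integers $k\le2z$. For $k>2z$, the bound is at most $z2^{1-k}$. Summing over $k$ gives $\EE Z_t\le4z$. We integrate over $t$, divide by $m$, and let $m\to\infty$ to obtain
\[
\frac1{\theta(N_i)}\le4(L+1)(eC_2)^{1/K}\int_0^\infty\overline F(t)^{1/K}dt .
\]
The right side is finite and does not depend on $i$. \qed

\end{document}
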